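# Anchor penalties beyond the 1/m barrier: independent mechanisms and environments too rare to observe

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a predictor performs equally well in $m$ randomly drawn environments. How likely is it to fail in the next one? Without further structure the answer is of order $1/m$. Anchor regression gives guarantees for much rarer environments, but under linearity and Gaussian shifts. We show that two qualitative properties suffice to get past $1/m$: the causal mechanisms change independently, and the versions of each mechanism overlap. The model may be nonlinear, may have hidden variables and any number of changing mechanisms, and the law of the changes is unrestricted.

The failure probability can be made polynomially smaller than $1/m$ as soon as no single mechanism can cause a failure by itself. This threshold is sharp. If individual changes are mild and a failure requires $k$ of them, the optimal failure probability is $m^{-k}$, up to an error in the exponent that vanishes with the size of the changes. For mild changes we also determine the order of the optimal exponent at every small tolerance. The rates are attained by an anchor penalty that uses only the environment labels. They rest on dimension-free inequalities that raise Chebyshev's bound to a power greater than one.

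## 1 Introduction

A main motivation for using causal ideas in prediction is extrapolation. One hopes that stability under the perturbations found in the training data implies stability under perturbations that are absent from them. Rothenhäusler, Meinshausen, Bühlmann and Peters (2021) made this precise for linear structural equation models. Their *anchor regression* penalizes the part of the residual that is explained by an exogenous variable, such as a label for the batch, day or location. The penalized loss equals a worst-case risk over amplified shifts.

The same paper points out that its extrapolation results depend on linearity, and that heterogeneity of a kind not seen in training is not covered. It conjectures that nonlinear versions of the penalty still improve robustness across environments. In a nonlinear system, however, a new *combination* of changes can have effects that none of its parts has. With many mechanisms, almost every test environment is a new combination. It is therefore unclear whether any extrapolation remains. This paper shows that it does, and measures how much.

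### 1.1 Prediction in rare environments

Let environments $\theta$ be drawn from a law $\mu$, and let $R_g(\theta)\in[0,1]$ be the risk of a predictor $g$ in environment $\theta$. Write $\bar R_g$ and $v_g$ for the mean and variance of $R_g$ under $\mu$. We are interested in the probability that $R_g(\theta)$ exceeds its usual level by more than a tolerance $t$. Two cases are well understood.

**No structure.** Chebyshev's inequality bounds this probability by $v_g/t^2$. From $m$ environments one cannot certify a failure probability of smaller order than $1/m$, since a set of that measure may be missed entirely.

**Linear predictors and Gaussian shifts.** For squared loss, every quantile of the risk equals an anchor regression objective (Rothenhäusler et al., 2021, Lemmas 1 and 3). The second moments then determine the risk in arbitrarily rare environments.

### 1.2 Our contribution

Let $A$ be the environment label, $P_A$ the conditional expectation given $A$, and $\ell_g$ the loss of $g$. We apply the anchor penalty to the centered loss:

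$$
g^\gamma\in\operatorname*{argmin}_g\ \mathbb E[\ell_g]+\gamma\,\mathbb E\big[(P_A(\ell_g-\mathbb E\ell_g))^2\big]
=\operatorname*{argmin}_g\ \bar R_g+\gamma v_g. \tag{1}
$$

We assume that the mechanisms change independently, and that any two versions of one mechanism are within $\chi^2$-divergence $\tau^2$. The number of mechanisms is unrestricted, so the distributions of two environments can be nearly singular. Let $\delta_k$ be the largest effect that $k$ mechanisms together can have on the risk. There are three main results.

1. For every finite $\tau$ and every $t>\delta_1$, the probability of a deviation larger than $t$ is $O(v_g^{1+c})$ with $c>0$ (Theorem 1).
2. For small $\tau$, the probability of a deviation larger than $\delta_{k-1}+O(k\tau^2/\varepsilon)$ is $O(v_g^{(1-\varepsilon)k})$ (Theorem 2).
3. The sample version of (1) attains these bounds with $1/m$ in place of $v_g$, up to logarithms (Theorem 3). No procedure can improve the threshold $\delta_1$ or the exponent $k$. When only $\tau$ is restricted and $\tau\le t\le1/8$, the optimal exponent has order $\min\{t^2/\tau^2,\ 1/(\tau^2\log(1/\tau))\}$ (Theorem 4).

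The estimator needs no knowledge of the graph or of which mechanisms have changed.

### 1.3 Related work

Shen et al. (2023) extend the linear theory to general additive interventions. Londschien (2026) modifies the penalty to protect against rare shifts that are present in the training data. Existing nonlinear guarantees use structure such as a linear model behind an identifiable representation (Sola et al., 2025) or an invertible decoder of Gaussian latent shifts (von Kügelgen et al., 2025). Christiansen et al. (2021) give sufficient conditions and impossibility results for nonlinear models with hidden confounding. Bühlmann (2020) studies a nonlinear anchor method empirically.

Criterion (1) is not new. It is the variance penalty of Krueger et al. (2021), and variance penalties are closely tied to $\chi^2$-reweighting (Duchi and Namkoong, 2019). The closest statistical work is Eastwood et al. (2022), who minimize quantiles of the risk across random environments. Their generalization bound has an additive error in the quantile level, and it does not reach failure probabilities below $1/m$. We know of no earlier result that does so in a nonparametric causal model. Independence of mechanisms is a standard postulate (Peters et al., 2017), formalized for exchangeable environments by Guo et al. (2023).

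For sums of independent variables, Hoffmann-Jørgensen (1974) bounds one tail probability by a power of another. Theorem 2 has a similar form, for functions with interactions of every order. Devroye and Lugosi (2008) bound the spacing of extreme quantiles on the discrete cube. On the uniform cube with strong noise, an exponent greater than one follows from hypercontractivity (Bonami, 1970) and interpolation. Rare states obstruct that argument, because a single rare state can make every fixed moment comparable to the variance. Hypercontractivity for general product spaces (Keevash et al., 2019; Keller et al., 2023) handles such states through a globalness assumption, which we do not make. Our proofs use the sequential coupling of Marton (1996) and polynomial extrapolation of analytic functions (see Demanet and Townsend, 2019). The new step is to extrapolate along the coupling, with a separate variable for each scale of rarity.

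## 2 Population guarantees

### 2.1 A nonparametric structural causal model

Variables $Z_1,\dots,Z_q$ are generated in order. Mechanism $i$ has a state $\theta_i\in\Theta_i$, and

$$
Z_i\mid Z_{<i}\sim P_i^{\theta_i}(Z_{<i},\cdot).
$$

All spaces are standard Borel and the kernels are jointly measurable. A mechanism that never changes has only one state. The observation $(X,Y)$ is a fixed measurable function of $Z$, so variables may be hidden. Cyclic models with a unique solution are included by taking the $Z_i$ to be their noise variables. The mechanism of $Y$ may change like any other.

We make two assumptions throughout.

**Independence.** The environment $\theta=(\theta_1,\dots,\theta_q)$ has a product law $\mu=\bigotimes_i\mu_i$.

**Overlap.** There is a $\tau\in(0,\infty)$ such that, for all $i$, all states $a,b\in\Theta_i$ and all $z_{<i}$,

$$
\chi^2\big(P_i^a(z_{<i},\cdot)\,\big\|\,P_i^b(z_{<i},\cdot)\big)\le\tau^2 .
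$$

Fix a measurable $h$ with values in $[0,1]$, for example the loss of a predictor. Put

$$
R(\theta)=\mathbb E_\theta[h(Z)],\qquad \bar R=\int R\,d\mu,
$$

$$
\delta_k=\sup\{|R(\theta)-R(\theta')|:\ \theta,\theta'\text{ differ in at most }k\text{ coordinates}\}.
$$

Clearly $\delta_k\le k\delta_1$. Changing $k$ mechanisms gives a $\chi^2$-divergence of at most $(1+\tau^2)^k-1$. Total variation distance is at most half the square root of this, so

$$
\delta_k\le\tau\sqrt k\qquad\text{if }k\tau^2\le1. \tag{2}
$$

### 2.2 Three examples

**Example 1 (Nonlinear shift interventions).** Let $(X,Y,H)$ be the unique measurable solution of

$$
(X,Y,H)=f(X,Y,H)+\epsilon+\mathbf M\theta,\qquad \epsilon\sim\mathcal N(0,\Sigma),
$$

where $f$ is otherwise arbitrary, $\Sigma$ is invertible, $\mathbf M\ne0$, and the $\theta_i\in[-1,1]$ are independent. Set $s=\|\Sigma^{-1/2}\mathbf M\|_{\rm op}$. We can write $\epsilon=\mathbf M\xi/s+\epsilon'$, with $\xi$ standard Gaussian and independent of $\epsilon'$. Taking $Z_i=\theta_i+\xi_i/s$, and $\epsilon'$ as an unchanging mechanism, gives overlap with $\tau^2=e^{4s^2}-1$. Moreover, $\delta_1$ is at most the largest column norm of $\Sigma^{-1/2}\mathbf M$.

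The next two examples show that neither assumption can be dropped.

**Example 2 (No independence).** Take $k$ Bernoulli variables whose success probabilities switch together from $1/3$ to $2/3$, with probability $p$. Let $h$ be their average. Overlap holds and $\delta_1=1/(3k)$. The variance of $R$ is at most $p$, yet $R-\bar R=(1-p)/3$ with probability $p$.

**Example 3 (No overlap).** Let $\theta$ be uniform on $\{0,1\}^q$, let $Z=\theta$, and let $h=(1-\delta\sum_iZ_i)_+$. Then $\delta_1\le\delta$, and the mean and variance of $R$ are at most $(q+1)^{1/\delta}2^{-q}$. Yet $R=1$ with probability $2^{-q}$. As $q\to\infty$, no power of the variance greater than one bounds the tail.

### 2.3 When extrapolation is possible

Our first result holds for changes of any finite strength.

**Theorem 1.** *There is a universal $c_0>0$ with the following property. If $\operatorname{Var}_\mu R\le v$ and $0<\xi\le1$, then*

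$$
\mu\big(|R-\bar R|>\delta_1+\xi\big)\le\Big(\frac{2^{12}\,v}{\xi^2}\Big)^{1+c},
\qquad c=\frac{c_0}{(1+\tau^2)\log(e/\xi)} .
$$

The bound depends neither on $q$ nor on the laws $\mu_i$. The term $\delta_1$ is necessary. If one mechanism has a state of probability $p$ that changes the risk by $\delta_1$, then both the variance and the tail at any tolerance below $\delta_1$ are of order $p$.

### 2.4 How far extrapolation reaches

If $k$ mechanisms each have such a state, they occur together with probability $p^k$. For mild changes, nothing worse can happen, up to a second-order term in the tolerance.

**Theorem 2.** *There is a universal $C$ with the following property. Let $k\ge1$ be an integer, and let $\tau,\varepsilon\in(0,1/2]$ satisfy $Ck\tau^2\log(1/\tau)\le\varepsilon$. If $\operatorname{Var}_\mu R\le v$, then*

$$
\mu\Big(|R-\bar R|>\delta_{k-1}+\frac{Ck\tau^2}{\varepsilon}\Big)\le C'\,v^{(1-\varepsilon)k},
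$$

*where $C'$ depends only on $\tau$, $k$ and $\varepsilon$.*

Both proofs start from a failing environment and reset some of its mechanisms to more ordinary states. After enough resets, the environment is common enough for the variance to control its risk. By overlap, the expected risk is an entire function of the reset intensities with controlled growth. It can therefore be extrapolated back to intensity zero. This works at every scale of rarity except the most extreme one, which accounts for $\delta_1$ and $\delta_{k-1}$.

### 2.5 Interpretation via quantiles and worst-case risk

Call an exponent $\kappa$ *valid at tolerance* $t$ for a class of models if, for one constant $C'$ and every model in the class,

$$
\mu(|R-\bar R|>t)\le C'v^\kappa\qquad\text{whenever }\operatorname{Var}_\mu R\le v. \tag{3}
$$

Chebyshev's inequality gives $\kappa=1$, and Theorems 1 and 2 give larger exponents. In particular, for $\tau\le1/2$ and $0<t\le1$, a universal multiple of

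$$
\kappa_0(\tau,t)=\min\Big\{\frac{t^2}{\tau^2},\ \frac1{\tau^2\log(1/\tau)}\Big\} \tag{4}
$$

is valid under independence and overlap alone. To see this, use (2) and Theorem 2 with $\varepsilon=1/2$ and $k=\lfloor c'\kappa_0\rfloor$, for a small universal $c'$. If $k=0$, use Chebyshev's inequality.

**Corollary 1.** *Suppose that (3) holds for $R_g$. For every $\gamma>0$,*

$$
\mu\big(R_g>\bar R_g+\gamma v_g+t\big)\le C'\gamma^{-\kappa}.
$$

*Hence every law $\mu'$ of test environments with $d\mu'/d\mu\le\Gamma$ satisfies*

$$
\int R_g\,d\mu'\le\bar R_g+\gamma v_g+t+C'\Gamma\gamma^{-\kappa}.
$$

Indeed, the event is empty if $\gamma v_g\ge1$, and otherwise (3) applies with $v=1/\gamma$.

Thus the objective in (1) bounds a quantile of the risk, up to the tolerance $t$. This is a nonparametric, one-sided counterpart of the Gaussian quantile identity for anchor regression. A penalty $\gamma$ protects against reweighting by factors $o(\gamma^\kappa)$. The test law $\mu'$ need not have independent coordinates.

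## 3 Replicability and anchor stability

The function $h$ need not be a loss. Taking a bounded residual, rescaled to $[0,1]$, shows that the original anchor penalty $\mathbb E[(P_A(Y-g(X)))^2]$ controls the bias of a nonlinear predictor in rare environments, with the exponents above.

The same applies to parameters. Let $b\in\mathbb R^d$ be the pooled least squares coefficient, and let $b^\theta$ be the coefficient in environment $\theta$. Suppose that $|X_j(Y-X^\intercal b)|\le1/2$ for all $j$. The vector

$$
\mathbb E_\theta[XX^\intercal](b^\theta-b)=\mathbb E_\theta[X(Y-X^\intercal b)]
$$

has mean zero under $\mu$. Suppose that each coordinate has variance at most $v$, and that (3) holds for each $h=\frac12+X_j(Y-X^\intercal b)$. Then the maximum norm of this vector is at most $t$, outside a set of environments of probability $C'dv^\kappa$. Stable coefficients therefore replicate more reliably than their variance alone would guarantee.

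## 4 Properties of the estimator

### 4.1 Finite-sample bound

Draw $m\ge2$ independent environments from $\mu$, and $n$ independent observations from each. The states $\theta$ are not observed. Let $\mathcal G$ be a class of at most $N$ predictors, with a loss in $[0,1]$. For each $g$, compute the average loss in each environment. Let $\hat R_g$ and $\hat v_g$ be the mean and the unbiased sample variance of these $m$ averages, and put

$$
\hat g^\gamma\in\operatorname*{argmin}_{g\in\mathcal G}\ \hat R_g+\gamma\hat v_g .
$$

**Theorem 3.** *Suppose that (3) holds for every $R_g$, $g\in\mathcal G$. Let $\gamma>0$, $\beta\in(0,1)$ and*

$$
\eta=\sqrt{\frac{2\log(4N/\beta)}{m-1}}+\frac1{\sqrt n}.
$$

*With probability at least $1-\beta$ over the training data,*

$$
\mu\Big(R_{\hat g^\gamma}>\min_{g\in\mathcal G}\{\bar R_g+2\gamma v_g\}+t+2\eta+2\gamma\eta^2\Big)\le C'(3/\gamma)^\kappa .
$$

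For fixed $N$ and $\beta$, take $n\ge m$ and $\gamma=m/\log m$. The terms involving $\eta$ vanish, and the failure probability is $m^{-\kappa+o(1)}$.

### 4.2 Optimality

Fix $N\ge2$ and $t>0$, and let $n=m$. Consider all problems that satisfy the following conditions:

- Independence holds, and overlap holds with parameter $\tau$.
- The risk of every $g\in\mathcal G$ has $\delta_1\le\delta$.
- Some $g^*\in\mathcal G$ has the same risk $R^*$ in all environments.

The *minimax exponent* $\kappa^*(\tau,\delta,t)$ is the supremum of all $\kappa$ with the following property. For all large $m$, some procedure selecting $\hat g\in\mathcal G$ achieves

$$
\mu(R_{\hat g}>R^*+t)\le m^{-\kappa}
$$

with probability at least $3/4$ in every such problem.

**Theorem 4.** *Write $d_\tau=\tau/\sqrt{4+\tau^2}$.*

*(a) Threshold. For every $\tau$, we have $\kappa^*>1$ if $t>\delta$, and $\kappa^*=1$ if $t<\min\{\delta,d_\tau\}$.*

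*(b) Exponent. If $t<\min\{k\delta,d_\tau\}$, then $\kappa^*\le k$. If $k,\tau,\varepsilon$ are as in Theorem 2 and $t>(k-1)\delta+Ck\tau^2/\varepsilon$, then $\kappa^*\ge(1-\varepsilon)k$.*

*(c) Order. If $\delta=1$ and $\tau\le t\le1/8$, then $\kappa^*$ lies between two positive universal multiples of $\kappa_0(\tau,t)$.*

*All lower bounds on $\kappa^*$ are attained by $\hat g^\gamma$ with $\gamma=m/\log m$.*

For example, let $\tau\to0$ with $t/\tau\in(0,1/2)$ and a non-integer ratio $t/\delta$ held fixed. Part (b) gives

$$
\kappa^*\longrightarrow\lceil t/\delta\rceil .
$$

In this limit the optimal exponent is exactly the number of mechanisms needed to cause a failure.

## 5 Practical guidance

**Choice of the penalty.** The choice of $\gamma$ in Theorem 4 does not involve $\tau$, $\delta$ or $t$. These quantities are needed to state the guarantee, but not to compute the estimator.

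**Common regimes.** Suppose that independence and overlap hold only within regimes, such as seasons, each of probability at least $p$. The regimes may differ arbitrarily. Within a regime, the variance of $R$ is at most $v/p$, and its mean is within $\sqrt{v/p}$ of $\bar R$. The exponents are therefore unchanged, and the tolerance grows by $\sqrt{v/p}$.

**Limitations.** The loss must be bounded. Overlap must also hold for states that never occur in training, and this cannot be checked from the data. Our numerical constants are far too conservative for computing certificates, so the results should be read as statements about thresholds and exponents.

## 6 Discussion and outlook

Extrapolation from heterogeneous data does not require a linear system or a parametric law for the perturbations. With independent and overlapping mechanisms, the only obstacle to beating $1/m$ is a single mechanism that can cause a failure alone.

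Two questions remain open. We have not determined the exact exponent at a fixed $\tau$. We also do not know whether $\chi^2$-overlap can be weakened to overlap in Hellinger distance, which would admit hard interventions on a small fraction of the units.

## 7 Appendix

In Sections 7.1–7.5 we write $F=R-\bar R$, so that $\int F^2d\mu\le v$. We fix a set $B$ of environments with $\mu(B)=e^{-L}>0$.

### 7.1 Resetting a rare environment

Draw $\zeta$ from $\mu(\cdot\mid B)$. Let $M_i$ be the conditional $\mu$-probability of $B$ given the first $i$ coordinates. Given $\zeta_{<i}$, the coordinate $\zeta_i$ has the bounded $\mu_i$-density

$$
f_i(z)=M_i(\zeta_{<i},z)/M_{i-1}(\zeta_{<i}).
$$

Put $r_i=f_i(\zeta_i)$. The product telescopes, so $\prod_ir_i=e^L$ almost surely. Define

$$
\pi_i=\int(f_i-1)_+\,d\mu_i=\int(1-f_i)_+\,d\mu_i,\qquad d\rho_i=\frac{(1-f_i)_+}{\pi_i}\,d\mu_i,
$$

$$
a_i=(1-1/r_i)_+,\qquad b_i=\int(1-f_i)\,d\rho_i\in[0,1],\qquad w_i=a_i(\log r_i+b_i).
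$$

If $\pi_i=0$, take $\rho_i=\mu_i$; then $a_i=0$ almost surely. Note that $a_i^2\le a_i\log r_i\le w_i$. Also,

$$
\bar w_i:=\mathbb E[w_i\mid\zeta_{<i}]=\int\big[(f_i-1)_+\log f_i+(1-f_i)_+^2\big]\,d\mu_i. \tag{5}
$$

**Lemma 1.** *The event*

$$
\Omega_0=\Big\{L-3\le\sum_iw_i\le20L,\quad\sum_i\bar w_i\le20L\Big\}
$$

*has probability at least $3/4$.*

*Proof.* The integrand in (5) is at most $2(f_i\log f_i-f_i+1)$. For $f\ge1$ this is the inequality $(f+1)\log f\ge2(f-1)$. For $f\le1$ it follows from Taylor's theorem. Hence

$$
\mathbb E\sum_iw_i=\mathbb E\sum_i\bar w_i\le2\,\mathbb E\sum_i\log r_i=2L.
$$

By Markov's inequality, each upper bound fails with probability at most $1/10$.

For the lower bound, let $r>1$, $a=1-1/r$ and $b\in[0,1]$. We have $(1-a)^a\le1-a^2$ and $e^{-ab}\le(1+ab)^{-1}\le1-ab/(1+a)$. Multiplying these gives

$$
r^2e^{-a(\log r+b)}\le r^2-(r-1)^2-b(r-1).
$$

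Since $b_i\pi_i=\int(1-f_i)_+^2\,d\mu_i$, it follows that

$$
\mathbb E[r_ie^{-w_i}\mid\zeta_{<i}]\le\int\big[f_i^2-(f_i-1)^2\big]\,d\mu_i=1.
$$

Thus $\mathbb E\exp(L-\sum_iw_i)\le1$, and the lower bound fails with probability at most $e^{-3}<1/20$. ∎

A *rule* is a sequence of measurable intensities $u_i=u_i(\zeta_{\le i})\in[0,1]$. Given $\zeta$, it produces an environment $\theta$ with independent coordinates. With probability $u_ia_i$, coordinate $i$ is *reset*, meaning that $\theta_i$ is drawn from $\rho_i$. Otherwise $\theta_i=\zeta_i$. A reset coordinate satisfies $f_i(\theta_i)<1<r_i$ almost surely. Put

$$
U_i=\big(\log r_i+1-f_i(\theta_i)\big)\mathbf 1\{\theta_i\ne\zeta_i\}\ge0,\qquad\text{so that}\qquad\mathbb E[U_i\mid\zeta]=u_iw_i.
$$

**Lemma 2.** *(a) If $1-u_i\le\tau/\sqrt{r_i}$ whenever $r_i>1$, then*

$$
\mathbb E\big[|F(\theta)|\mathbf 1_{\Omega_0}\big]\le\sqrt v\,e^{10\tau^2L}.
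$$

*(b) If $u_i\le1/2$ for all $i$, then*

$$
\mathbb E\Big[|F(\theta)|\exp\Big(\frac14\sum_iU_i\Big)\Big]\le\sqrt{ve^L}.
$$

*Proof.* The pairs $(\zeta_i,\theta_i)$ can be generated in order. Given the earlier pairs, $\theta_i$ has the $\mu_i$-density

$$
d_i=1+(1-u_i)(f_i-1)_+-(1-\bar u_i)(1-f_i)_+,\qquad\bar u_i=\frac1{\pi_i}\int u_i\,(f_i-1)_+\,d\mu_i.
$$

Here $u_i$ is regarded as a function of its last argument, and $d_i=1$ if $\pi_i=0$. Set $\Lambda=\prod_id_i(\theta_i)$. Integrating out the coordinates from last to first gives

$$
\mathbb E[F(\theta)^2/\Lambda]\le\int F^2d\mu\le v. \tag{6}
$$

(a) We have $1-\bar u_i\le\tau$, and $(f-1)/f\le\log f$ for $f\ge1$. By (5), $\int(d_i-1)^2d\mu_i\le\tau^2\bar w_i$. The conditional mean of $d_i(\theta_i)$ is therefore $\int d_i^2\,d\mu_i\le e^{\tau^2\bar w_i}$. Hence $\mathbb E[\Lambda\exp(-\tau^2\sum_i\bar w_i)]\le1$, and so $\mathbb E[\Lambda\mathbf 1_{\Omega_0}]\le e^{20\tau^2L}$. Combine this with (6) by the Cauchy–Schwarz inequality.

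(b) Set $\Lambda'=\prod_id_i(\zeta_i)$. Then

$$
\mathbb E\Lambda'=e^L\,\mathbb E\prod_i\frac{d_i(\zeta_i)}{f_i(\zeta_i)}\le e^L.
$$

At a reset coordinate, $d_i(\zeta_i)\ge(1+r_i)/2\ge\sqrt{r_i}$ and $d_i(\theta_i)\le\exp(-(1-f_i(\theta_i))/2)$. Thus $\Lambda'/\Lambda\ge\exp(\frac12\sum_iU_i)$. By (6) and the Cauchy–Schwarz inequality, $\mathbb E[|F(\theta)|\sqrt{\Lambda'/\Lambda}]\le\sqrt{ve^L}$. ∎

### 7.2 Extrapolating to intensity zero

In this section $\zeta$ is fixed. Let $Q_i^0$ be the point mass at $\zeta_i$. For complex $u$, define

$$
Q_i^u=Q_i^0+ua_i(\rho_i-Q_i^0).
$$

For $u\in[0,1]$, this is the law of $\theta_i$ at intensity $u$. We write $\|\cdot\|$ for the total variation norm of a complex measure.

**Lemma 3.** *For every set $I$ of coordinates, all complex $u_i$, and all fixed states outside $I$,*

$$
\Big|\int F\,d\bigotimes_{i\in I}Q_i^{u_i}\Big|\le\exp\Big(\frac{\tau^2}2\sum_{i\in I}a_i^2|u_i|^2\Big).
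$$

*Proof.* The state $\theta_i$ enters only the $i$-th kernel. By Fubini's theorem, the left side is the modulus of the integral of $h-\bar R$ against a composition of kernels. For $i\in I$ the kernel is

$$
P_i^{\zeta_i}+u_ia_i\Big(\int P_i^z\,\rho_i(dz)-P_i^{\zeta_i}\Big).
$$

For each value of $z_{<i}$, it has a density $1+u_ia_i\varphi$ with respect to $P_i^{\zeta_i}$. The function $\varphi$ is real and has mean zero. Its second moment is at most $\tau^2$, by overlap and the convexity of $\chi^2$. The norm of this kernel is therefore at most $(1+|u_i|^2a_i^2\tau^2)^{1/2}$. The other kernels have norm one, and $|h-\bar R|\le1$. ∎

**Lemma 4.** *Let $(I_j)$ be finitely many disjoint sets of coordinates. Put $V_j=\tau^2\sum_{i\in I_j}a_i^2$ and $Q^u_{[j]}=\bigotimes_{i\in I_j}Q_i^u$. Let $y,s_j\in(0,1]$, and let $K_j\ge\max\{1,4y^2V_j\}$ be integers. Define*

$$
y_{jl}=y\Big(1-\frac{s_jl}{K_j}\Big)\quad(0\le l<K_j),\qquad e_j=\Big(\frac{4ey^2V_j}{K_j}\Big)^{K_j/2}.
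$$

*There are real weights $c_{jl}$ with $\sum_l|c_{jl}|\le(2e/s_j)^{K_j-1}$ such that the following holds. If signed measures $S_j$ satisfy $\|S_j-\sum_lc_{jl}Q_{[j]}^{y_{jl}}\|\le e_j'$, then, for all fixed states outside $\bigcup_jI_j$,*

$$
\Big|\int F\,d\bigotimes_jQ^0_{[j]}-\int F\,d\bigotimes_jS_j\Big|\le\prod_j(1+e_j+e_j')-1.
$$

*Proof.* Consider one group and omit the index $j$. Let $c_l$ be the Lagrange weights for evaluation at $0$. The nodes lie in $(0,y]$ and have spacing $ys/K$. Hence

$$
\sum_l|c_l|\le\sum_l\frac{(K/s)^{K-1}}{l!\,(K-1-l)!}=\frac{(2K/s)^{K-1}}{(K-1)!}\le(2e/s)^{K-1}.
$$

The measure $Q^z$ is a polynomial in $z$. If $V>0$, the residue theorem gives Hermite's formula

$$
Q^0-\sum_lc_lQ^{y_l}=\frac1{2\pi\mathrm i}\oint_{|z|=\sqrt{K/V}}Q^z\prod_l\frac{y_l}{y_l-z}\,\frac{dz}z.
$$

The radius is at least $2y$. The right side is thus an integral of $Q^z$ against a complex measure of norm at most $(4y^2V/K)^{K/2}$. On this circle, the group contributes a factor $e^{K/2}$ in Lemma 3. The product of these two numbers is $e_j$. If $V=0$, then $Q^z=Q^0$ for all $z$ and there is no remainder.

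Each $S_j$ is now a sum of three terms: the point mass $Q^0_{[j]}$, a contour integral, and a measure of norm at most $e_j'$. Expand $\bigotimes_jS_j$. In each summand, apply Lemma 3 to the union of the groups that carry a contour integral. The three kinds of factors contribute at most $1$, $e_j$ and $e_j'$. Summing over all summands except the one made only of point masses proves the claim. ∎

### 7.3 Scales of rarity

Define

$$
I_0=\{i:0<\log r_i\le1\},\qquad I_j=\{i:2^{j-1}<\log r_i\le2^j\}\quad(j\ge1),
$$

and put $W_j=\sum_{i\in I_j}w_i$. Coordinates in none of these sets have $a_i=w_i=0$. Since $w_i\ge a_i^2\max\{1,\log r_i\}$,

$$
V_j\le2\tau^2\,2^{-j}W_j. \tag{7}
$$

This also holds if the upper limit on $\log r_i$ in the definition of $I_j$ is changed.

We will choose the numbers $K_j$ after seeing all of $\zeta$, whereas Lemma 2 concerns a fixed rule. A union bound closes this gap. Fix $p$ groups, each defined by a range of $r_i$, and fix $y$ and the $s_j$. A *grid rule* specifies for each group either $K_j=0$ and intensity zero, or an integer $K_j\ge1$ and one node $y_{jl}$ as the intensity on $I_j$. Each grid rule is a rule in the sense of Section 7.1.

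Suppose that, for each rule in some family of grid rules, a nonnegative function $G_{\rm rule}(\zeta)$ has mean at most $G_0$. Since $1+\sum_{K\ge1}K4^{-K}\le2$, the sum of $4^{-\sum_jK_j}G_{\rm rule}$ over the family has mean at most $2^pG_0$. By Markov's inequality, with probability at least $3/4$,

$$
G_{\rm rule}(\zeta)\le4\cdot2^p\cdot4^{\sum_jK_j}G_0\quad\text{for all rules in the family.} \tag{8}
$$

### 7.4 Proof of Theorem 1

Take $B=\{|F|>\delta_1+\xi\}$, which we may assume has positive measure. Set

$$
u_0=\frac{10^{-5}}{1+\tau^2},\qquad D=\frac{200}{u_0}\Big(1+\log\frac{16}\xi\Big),\qquad x=\frac L{4D}.
$$

We will show that

$$
\sqrt{ve^L}\ge\frac\xi{64}\,e^{x/8}. \tag{9}
$$

Squaring gives $\mu(B)^{1-1/(16D)}\le2^{12}v/\xi^2$, which implies the theorem.

If $x<1$, then (9) follows from Chebyshev's inequality $ve^L\ge\xi^2$. Assume that $x\ge1$, and choose $J\ge0$ with $x/2<2^J\le x$.

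**Case 1: with probability at least $1/4$, some coordinate has $\log r_i>2^J$.** Use intensity $1/2$ at the first such coordinate and zero elsewhere. Since $a_i\ge1/2$ there, a reset occurs with overall probability at least $1/16$. Only one coordinate changes, so $|F(\theta)|\ge\xi$. Lemma 2(b) gives $\sqrt{ve^L}\ge(\xi/16)\exp(2^J/4)$, and (9) follows.

**Case 2: with probability greater than $3/4$, no such coordinate exists.** Consider all grid rules for $I_0,\dots,I_J$ with $y=2u_0$ and $s_j=1/2$, using intensity zero elsewhere. All nodes lie in $[u_0,2u_0]$. By Lemma 2(b), we can apply (8) with

$$
G_{\rm rule}=\mathbb E\big[|F(\theta)|e^{\sum_iU_i/4}\,\big|\,\zeta\big],\qquad G_0=\sqrt{ve^L},\qquad p=J+1.
$$

With positive probability, $\zeta$ lies in $\Omega_0$, satisfies (8), and has no coordinate with $\log r_i>2^J$. Fix such a $\zeta\in B$.

*Step 1: selecting scales.* Put $n_j=2^{-j}W_j$. Call $j\le J$ *active* if

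$$
u_0n_j/100\ge J-j+\log(16/\xi).
$$

The inactive scales have total weight at most $2^JD\le L/4$. Since $L\ge4D\ge12$, the total weight $W$ of the active scales satisfies

$$
W\ge L-3-L/4\ge L/2.
$$

For active $j$, set $K_j=\lceil u_0n_j/100\rceil$. Set $K_j=0$ for the others. By (7), for active $j$,

$$
4ey^2V_j/K_j\le3200\,e\,\tau^2u_0\le e^{-2}.
$$

The quantities in Lemma 4 therefore satisfy

$$
e_j\le e^{-u_0n_j/100},\qquad\sum_l|c_{jl}|\le(4e)^{K_j-1}\le e^{u_0n_j/40}.
$$

*Step 2: discarding outcomes with too few resets.* For active $j$, let $A_j$ be the set of states on $I_j$ for which $\sum_{i\in I_j}U_i\ge u_0W_j/2$. Under $Q_{[j]}^{y_{jl}}$, the $U_i$ are independent and lie in $[0,2^{j+1}]$. Their sum has mean at least $u_0W_j$. The Chernoff bound gives

$$
Q_{[j]}^{y_{jl}}(A_j^c)\le e^{-u_0n_j/16}.
$$

Let $S_j$ be the restriction of $\sum_lc_{jl}Q_{[j]}^{y_{jl}}$ to $A_j$. We can then take $e_j'=e^{-u_0n_j/100}$. By the definition of an active scale, $\sum_j(e_j+e_j')\le\xi/4$. Apply Lemma 4 to the active groups, keeping all other coordinates at $\zeta$:

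$$
\Big|\int F\,d\bigotimes_jS_j\Big|\ge|F(\zeta)|-(e^{\xi/4}-1)\ge\xi/2.
$$

*Step 3: comparing with the variance.* The integral on the left is a linear combination, over grid rules, of the terms $\mathbb E[F(\theta)\prod_j\mathbf 1_{A_j}\mid\zeta]$. Each term has modulus at most $e^{-u_0W/8}G_{\rm rule}$. Since $n_j\le W_j$, the coefficients have absolute sum at most $e^{u_0W/40}$, and $\sum_jK_j\le J+1+u_0W/100$. Now use (8) and $\frac18-\frac1{40}-\frac{\log4}{100}\ge\frac1{12}$:

$$
\xi/2\le4\cdot8^{J+1}e^{-u_0W/12}\sqrt{ve^L}.
$$

Finally, $8^J\le x^3\le e^{3x}$ and $u_0W/12\ge u_0Dx/6\ge33x$. Thus $\xi/2\le32\,e^{-30x}\sqrt{ve^L}$, which proves (9). ∎

### 7.5 Proof of Theorem 2

We may assume that $v>0$. Write $\lambda=\log(1/v)$. It suffices to prove the bound with $C'=1$ when $\lambda$ is large in terms of $\tau,k,\varepsilon$, since the other values of $v$ are covered by enlarging $C'$.

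Put $\omega=8000k\tau^2/\varepsilon$. For large $C$, the hypothesis gives $\omega\le1/100$. Let

$$
B=\{|F|>\delta_{k-1}+29\omega\},
$$

and suppose for a contradiction that $\mu(B)=e^{-L}$ with $L\le(1-\varepsilon)k\lambda$.

*Step 1: few coordinates are extremely rare.* Let $T=(1-\varepsilon/2)\lambda$ and $I_\infty=\{i:\log r_i>T\}$. The conditional mean of $(1+r_i)/(2r_i)$ is at most one. Since $\prod_ir_i=e^L$,

$$
\mathbb E\prod_i\frac{1+r_i}{2\sqrt{r_i}}\le e^{L/2}.
$$

Every factor is at least one, and the factors in $I_\infty$ are at least $e^{T/2}/2$. For large $\lambda$, therefore,

$$
\mathbb P(|I_\infty|\ge k)\le2^ke^{(L-kT)/2}\le(2e^{-\varepsilon\lambda/4})^k\le1/4.
$$

*Step 2: the rules.* Choose $J\ge0$ with $\varepsilon\lambda/200<2^J\le\varepsilon\lambda/100$. Keep $I_0,\dots,I_J$, and redefine

$$
I_{J+1}=\{i:2^J<\log r_i\le T\}.
$$

Take $y=1$, $s_j=\tau\exp(-2^j/2)$ for $j\le J$, and $s_{J+1}=\tau e^{-T/2}$. Consider the grid rules with all $K_j\ge1$, using intensity one on $I_\infty$. They satisfy the hypothesis of Lemma 2(a). Hence (8) applies with

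$$
G_{\rm rule}=\mathbf 1_{\Omega_0}\,\mathbb E\big[|F(\theta)|\,\big|\,\zeta\big],\qquad G_0=e^{-\lambda/2+10k\tau^2\lambda},\qquad p=J+2.
$$

With probability at least $1/4$, $\zeta$ lies in $\Omega_0$, satisfies (8), and has $|I_\infty|\le k-1$. Fix such a $\zeta\in B$. By (7),

$$
\sum_{j\le J+1}2^jV_j\le40k\tau^2\lambda,\qquad\text{and so}\qquad V_j\le\omega\,2^{J-j}. \tag{10}
$$

*Step 3: the interpolation error.* Set $K_{J+1}=2$, and

$$
K_j=2+J-j+\lfloor200V_j\rfloor\qquad(j\le J).
$$

Every group satisfies $4eV_j/K_j\le1/16$. Thus $e_j\le2eV_j\,4^{-(K_j-2)}$. By (10), $e_j\le2e\omega\,2^{-(J-j)}$ for $j\le J$, and $e_{J+1}\le e\omega$. It follows that $\sum_je_j\le14\omega$ and $\prod_j(1+e_j)-1\le28\omega$.

Changing the states on $I_\infty$ changes $F(\zeta)$ by at most $\delta_{k-1}$. Apply Lemma 4 with $e_j'=0$ for each choice of these states, and average over $\bigotimes_{i\in I_\infty}Q_i^1$. This gives

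$$
|F(\zeta)|\le\delta_{k-1}+28\omega+E,\qquad E=\prod_j(2e/s_j)^{K_j-1}\max G_{\rm rule}(\zeta), \tag{11}
$$

where the maximum is over the grid rules with the chosen $K_j$.

*Step 4: the cost of interpolation.* By (10),

$$
\sum_jK_j\le(J+2)^2+8000k\tau^2\lambda,\qquad\sum_{j\le J}2^j(K_j-1)\le4\cdot2^J+8000k\tau^2\lambda.
$$

Use (8), the definition of $s_j$, and $K_{J+1}=2$:

$$
\begin{aligned}
\log E&\le(J+4)\log2+\log(8e/\tau)\sum_jK_j+\frac T2+\frac12\sum_{j\le J}2^j(K_j-1)-\frac\lambda2+10k\tau^2\lambda\\
&\le-\frac{\varepsilon\lambda}4+\frac{\varepsilon\lambda}{50}+C_1\log(1/\tau)\big(k\tau^2\lambda+\log^2\lambda\big),
\end{aligned}
$$

where $C_1$ is universal. If $C\ge20C_1$, the hypothesis gives $C_1k\tau^2\log(1/\tau)\le\varepsilon/20$. For large $\lambda$ we obtain $E\le e^{-\varepsilon\lambda/8}\le\omega$. Then (11) contradicts $\zeta\in B$. Taking also $C\ge29\cdot8000$ completes the proof. ∎

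### 7.6 Proof of Theorem 3

We use Theorem 10 of Maurer and Pontil (2009). It states that the unbiased sample variance $\hat v$ of $m\ge2$ independent variables in $[0,1]$ satisfies

$$
\big|\sqrt{\hat v}-\sqrt{\mathbb E\hat v}\big|\le\sqrt{2\log(2/\beta')/(m-1)}
$$

with probability at least $1-\beta'$. Here $v_g\le\mathbb E\hat v_g\le v_g+1/(4n)$. Take $\beta'=\beta/(2N)$, and apply Hoeffding's inequality to the means. With probability at least $1-\beta$, every $g\in\mathcal G$ satisfies

$$
|\hat R_g-\bar R_g|\le\eta,\qquad\big|\sqrt{\hat v_g}-\sqrt{v_g}\big|\le\eta.
$$

Write $\hat g=\hat g^\gamma$ and $b=\min_g\{\bar R_g+2\gamma v_g\}+2\eta+2\gamma\eta^2$. If $b\ge1$, the event in the theorem is empty. Suppose that $b<1$. The definition of $\hat g$ gives $\hat R_{\hat g}+\gamma\hat v_{\hat g}\le b-\eta$. Hence $\bar R_{\hat g}\le b$ and $\gamma\hat v_{\hat g}\le1$. Since also $2\gamma\eta^2\le1$,

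$$
v_{\hat g}\le2\hat v_{\hat g}+2\eta^2\le3/\gamma.
$$

Now apply (3). ∎

### 7.7 Proof of Theorem 4

**Achievability.** Use Theorem 3 with $n=m$, $\beta=1/4$ and $\gamma=m/\log m$. The minimum there is at most $R^*$, and $2\eta+2\gamma\eta^2\to0$. Hence $\kappa^*\ge\kappa$ whenever $\kappa$ is valid at some tolerance smaller than $t$. The lower bounds on $\kappa^*$ now follow from Chebyshev's inequality, from Theorem 1, from Theorem 2 with $\delta_{k-1}\le(k-1)\delta$, and from (4).

**A two-point reduction.** Suppose that a model generates a binary variable $E$ with $\mathbb P_\theta(E=1)=R(\theta)$. Suppose also that the joint law of its $mn$ training values is within total variation distance $1/8$ of the law of independent $\mathrm{Bernoulli}(p)$ variables. Add an independent $E'\sim\mathrm{Bernoulli}(p)$ whose mechanism never changes.

Let $Y=0$, use zero-one loss, and let $\mathcal G$ consist of the two coordinate maps. Consider the two problems $X=(E,E')$ and $X=(E',E)$. Both have $R^*=p$, and their training laws are within distance $1/4$. In one of them, any procedure selects the coordinate $E$ with probability at least $3/8$. Therefore $\kappa^*\le\kappa$ if, for every $m$, such a model exists with

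$$
\mu(R>p+t)\ge m^{-\kappa-o(1)}.
$$

**Upper bounds in (a) and (b).** Put $d=\min\{k\delta,d_\tau\}>t$. Let $Z_1,\dots,Z_k$ be independent Bernoulli variables. Each has success probability $(1-d)/2$ in its ordinary state and $(1+d)/2$ in its rare state. Each rare state has probability $1/(8km)$. The $\chi^2$-divergence in either direction is $4d^2/(1-d^2)\le\tau^2$.

Let $E$ be one of the $Z_i$, chosen uniformly at random. Then $\delta_1=d/k\le\delta$. With probability at least $7/8$, no rare state occurs in training, so the reduction applies with $p=(1-d)/2$. With probability $(8km)^{-k}$, all $k$ states are rare and $R=p+d>p+t$. Hence $\kappa^*\le k$. The case $k=1$ completes (a).

**The bound $t^2/\tau^2$ in (c).** Use the same probabilities for the states, with $k=\lceil100t^2/\tau^2\rceil$. Let $Z_i$ be $\mathcal N(0,1)$ in its ordinary state and $\mathcal N(\tau/2,1)$ in its rare state. The $\chi^2$-divergence is $e^{\tau^2/4}-1\le\tau^2$. Set $E=\mathbf 1\{\sum_iZ_i>0\}$ and $p=1/2$. When all states are rare, $R\ge\Phi(5t)>1/2+t$, where $\Phi$ is the standard normal distribution function and we used $t\le1/8$. Hence $\kappa^*\le k\le101t^2/\tau^2$.

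**The bound $1/(\tau^2\log(1/\tau))$ in (c).** This construction has no rare states. Put

$$
\sigma=\frac\tau4,\qquad K=\Big\lceil\frac{\log(4m)}{\log(1/\sigma)}\Big\rceil,\qquad q=\Big\lceil\frac{4K}{\sigma^2}\Big\rceil,\qquad\omega=\frac\pi{2\sigma\sqrt q}.
$$

Then $\omega^2K\le\pi^2/16<3/4$. Let the $\theta_i$ be uniform signs, and let $Z_i\sim\mathcal N(\sigma\theta_i,1)$ independently for $i\le q$. Overlap holds as in the previous construction. Write $S=q^{-1/2}\sum_i\theta_i$. Given $\theta$, the variable $U=q^{-1/2}\sum_iZ_i$ is $\mathcal N(\sigma S,1)$.

Take auxiliary independent uniform signs $\epsilon_1,\dots,\epsilon_K$ with sum $T$, and define

$$
H(u)=\operatorname{Re}\,\mathbb E\Big[\mathrm i^{-K}\epsilon_1\cdots\epsilon_K\exp\big(\mathrm i\omega uT+\omega^2T^2/2\big)\Big].
$$

For a standard Gaussian $G$, we have $\mathbb E\,H(x+G)=\sin^K(\omega x)$. Moreover,

$$
|H|\le\mathbb E\,e^{\omega^2T^2/2}=\mathbb E\cosh^K(\omega G)\le(1-\omega^2K)^{-1/2}\le2.
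$$

Let $E$ be Bernoulli with success probability $1/2+H(U)/4$. Then

$$
R=\frac12+\frac14\sin^K(\omega\sigma S).
$$

Since $\mathbb E S^{2K}\le(2K-1)!!\le K^K$, we get $\int(R-\frac12)^2d\mu\le\sigma^{2K}/16$. By convexity, the Kullback–Leibler divergence of the training values of $E$ from independent fair coins is at most

$$
4mn\int\Big(R-\frac12\Big)^2d\mu\le\frac{m^2\sigma^{2K}}4\le\frac1{64}.
$$

By Pinsker's inequality, the reduction applies with $p=1/2$. At $\theta=(1,\dots,1)$ we have $R=3/4>p+t$, and this environment has probability $2^{-q}$. Hence

$$
\kappa^*\le\frac{4\log2}{\sigma^2\log(1/\sigma)}\le\frac{64\log2}{\tau^2\log(1/\tau)}.
$$

This completes the proof. ∎
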